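# Typical-case complexity of branch-and-bound for MAX INDEPENDENT SET, under the $\mathcal G(n,k/n)$ random model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the branch-and-bound algorithm for MAX INDEPENDENT SET that handles the vertices in a fixed order and evaluates a partial solution by its size plus the number of undecided vertices. For every fixed $k>0$, we determine the exponential order of its running time on almost every graph of $\mathcal G(n,k/n)$. The exponent is given by a variational formula in $k$ and the limiting independence ratio. It is the same for best-first search and for depth-first search with either fixed order of the two branches. It is strictly smaller than the exponent of the average running time.

## 1 Introduction

An independent set of a graph $G$ is a set of pairwise non-adjacent vertices, and MAX INDEPENDENT SET asks for one of maximum size $\alpha(G)$. Bourgeois, Catellier, Denat and Paschos [6] studied the average running time of a basic branch-and-bound algorithm for this problem in $\mathcal G(n,p)$. They showed that it is subexponential when $np\to0$ or $np\to\infty$. In the hard case $p=k/n$, they bounded it by $O(1.867^n)$.

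The average of an exponentially large quantity may be carried by exponentially rare instances. So it does not answer the following question: *how long does the algorithm run on the graph that one actually draws?*

**Our contribution.** We answer this question, up to a factor $e^{o(n)}$, for every fixed $k>0$. We also determine the time that best-first search needs to reach each intermediate upper bound on $\alpha(G)$. We then show that depth-first search, which uses polynomial space, loses nothing in the exponent. Finally, we show that the average overestimates the typical running time by an exponential factor, for every $k$.

## 2 Preliminaries

Let $G$ have vertices $v_1,\dots,v_n$, in an order independent of its edges, and let $G_i=G[\{v_1,\dots,v_i\}]$. A *node* of the search tree is a pair $(i,S)$, where $S$ is an independent set of $G_i$. For $i<n$, its children are $(i+1,S)$ and, if feasible, $(i+1,S\cup\{v_{i+1}\})$. Its *potential* is $|S|+n-i$, and its *loss* is $i-|S|$. Potential and loss add up to $n$.

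*Exhaustive search* visits all nodes. *Best-first search*, the algorithm of [6], always selects an open node of largest potential, and stops when it selects a leaf. *Depth-first search* does not expand a node whose potential is at most the size of the best solution already found. It has two versions: one always tries first to take $v_{i+1}$, the other to discard it. Running time is the number $T(G)$ of visited nodes.

Banderier et al. [2] analysed the average cost of exhaustive search, and Denat et al. [9] carried the approach of [6] over to MIN DOMINATING SET. Closest to our question is the work of Weigt and Hartmann [17] on backtracking for vertex cover. They argue heuristically that the typical time is governed by the most populated level of the tree, and approximate the size of that level by its expectation. We use the same reduction, but need the typical size.

This leads to the hard-core model on a random graph of average degree $c$, at an activity $\lambda>1$, where $c$ is unbounded as $k$ grows. Its limiting free energy exists [4]. Correlation decay computes it in the uniqueness regime [3, 8], which for large $c$ requires $\lambda=O(1/c)$. Kistler and Schmidt [12] establish a replica symmetric phase for a version with soft constraints. On random regular graphs, the second moment method goes far beyond uniqueness [5], but in $\mathcal G(n,c/n)$ degree fluctuations obstruct its direct use. We therefore prove the formula that we need in Section 3.

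**Our results.** For a finite measure $\nu$ on $[0,1)$, let $\Pi_\nu=\prod(1-x)$, the product being over the points of a Poisson process of intensity $\nu$. Set
$$A(\nu,\lambda)=\mathbb E\ln(1+\lambda\Pi_\nu),\qquad Q(\nu)=-\frac12\iint\ln(1-xy)\,\nu(dx)\,\nu(dy),$$
and, for $t>0$,
$$\Psi(t)=\inf\big\{Q(\nu)+t\ln\lambda\ :\ \lambda>1,\ A(\nu,\lambda)\le\ln\lambda\big\}.\tag{1}$$
Let $\alpha_k$ be the limit of $\alpha(G)/n$ in $\mathcal G(n,k/n)$, and set
$$t_k=k(1-\alpha_k),\qquad \beta(k)=\Psi(t_k)/k .$$
For every fixed $k>0$ we prove the following.

- For best-first search, $n^{-1}\ln T(G)\to\beta(k)$ in probability (Theorem 2).
- The same holds for both versions of depth-first search (Theorem 3).
- For each of these rules, $\liminf n^{-1}\ln\mathbb E\,T(G)>\beta(k)$. The typical exponent of exhaustive search also exceeds $\beta(k)$ (Theorem 4).

By the work of Karp and Sipser [11],
$$k\alpha_k=W(k)+W(k)^2/2\qquad(0<k\le e),\tag{2}$$
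where $W$ is Lambert's function. For $k>e$ we do not evaluate $\alpha_k$; it enters the formula as a parameter.

**Notations.** We write $\tau(G)=|V(G)|-\alpha(G)$, and $N(G,m)$ for the number of nodes of loss at most $m$. "W.h.p." means with probability tending to 1.

Let $Z(H,\lambda)=\sum_S\lambda^{|S|}$, summed over the independent sets of $H$. We denote by $\sigma$ the indicator vector of a set drawn with probability $\lambda^{|S|}/Z$, by $|\sigma|$ its size, and by $\langle\cdot\rangle$ the corresponding average. Given the state of any other vertices, a vertex belongs to this set with probability at most $\theta=\lambda/(1+\lambda)$.

Changing the edges at one vertex changes $\alpha$ by at most 1, and $\ln Z$ by at most $\ln(1+\lambda)$. Hence Theorems 1 and 2 of [4] transfer to the binomial model: if $H\sim\mathcal G(n,p)$, $np\to c>0$ and $\lambda>1$, then
$$\alpha(H)/n\to\alpha_c,\qquad n^{-1}\ln Z(H,\lambda)\to f(c,\lambda)$$
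in probability and in mean. The function $\alpha_c$ is Lipschitz and nonincreasing, so $t_c$ is nondecreasing; it is positive by (2). The function $f$ is continuous, and is convex and 1-Lipschitz in $\ln\lambda$. The convergence extends to $\lambda=1$, since $n^{-1}\ln Z$ is itself 1-Lipschitz in $\ln\lambda$.

Fix $k,\lambda,\varepsilon$, and let $p=k/n$. By Azuma's inequality, uniformly in $1\le r\le n$, a graph $H\sim\mathcal G(r,p)$ satisfies
$$|\alpha(H)-r\alpha_{rp}|\le\varepsilon n,\qquad|\ln Z(H,\lambda)-rf(rp,\lambda)|\le\varepsilon n\tag{3}$$
with probability $1-e^{-\Omega(n)}$.

## 3 Exhaustive search: counting feasible solutions

### 3.1 Upper bounds

The first lemma is the interpolation bound of [10, 14]. We give the proof because we need it for measures of arbitrary mass.

**Lemma 1.** *For all $c>0$, $\lambda\ge1$ and every finite measure $\nu$ on $[0,1)$, we have $f(c,\lambda)\le A(\nu,\lambda)+Q(\nu)/c$.*

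**Proof.** For $s\in[0,1]$, place a Poisson$(scn/2)$ number of edges with independent uniform endpoints on $n$ vertices. A loop forbids its vertex. Give the vertices independent activities distributed as $\lambda\Pi_{(1-s)\nu}$. Let $ng(s)$ be the expected logarithm of the partition function. Then $g(0)=A(\nu,\lambda)$ and $g(1)\to f(c,\lambda)$.

Let $\nu_j=\int x^j\,d\nu$, and let $R_j$ be the fraction of vertices common to $j$ independent samples of $\sigma$. With $w,w'$ independent uniform vertices, differentiating the Poisson intensities gives
$$\begin{aligned}g'(s)&=\frac c2\,\mathbb E\ln(1-\langle\sigma_w\sigma_{w'}\rangle)-\int\mathbb E\ln(1-x\langle\sigma_w\rangle)\,\nu(dx)\\&=\sum_{j\ge1}\frac1j\,\mathbb E\Big\langle\nu_jR_j-\frac c2R_j^2\Big\rangle\le\sum_{j\ge1}\frac{\nu_j^2}{2cj}=\frac{Q(\nu)}c .\end{aligned}$$
The expansion converges absolutely because $\langle R_j\rangle\le\theta^j$. ∎

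### 3.2 A contraction inequality

For $c>0$ and $\lambda\ge1$, let $\zeta=\zeta(c,\lambda)$ be the positive solution of
$$c=\zeta\big(e^{\zeta}/\lambda+e^{\theta\zeta}\big).\tag{4}$$
Equivalently, $c\lambda e^{-\zeta}=\zeta(1+b)$, where $b=\lambda e^{-\zeta/(1+\lambda)}$. Call $(c,\lambda)$ *admissible* if
$$1<\lambda\le1/(1-e^{-\zeta}).$$
Section 4 shows that the bulk of the search tree is always described by an admissible pair.

Let $\pi$ be a probability measure on $[0,\theta]$ with mean $\rho$, and put $z=c\rho$ and $X=\lambda\Pi_{c\pi}$. The Poisson product formula and $x^2\le\theta x$ give
$$\mathbb EX=\lambda e^{-z},\qquad\mathbb EX^2\le\lambda^2e^{-(2-\theta)z}.\tag{5}$$

**Lemma 2.** *If a nonnegative random variable $X$ satisfies (5) and $\mathbb E[X/(1+X)]=z/c$, then $z\ge\zeta$. It suffices that these three relations can be met with arbitrarily small errors.*

**Proof.** By Cauchy–Schwarz, $(\mathbb EX)^2\le\mathbb E[X/(1+X)]\cdot\mathbb E[X+X^2]$. This gives $c\le z(e^z/\lambda+e^{\theta z})$, whose right-hand side increases with $z$. ∎

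The next lemma compares two inputs of the tree recursion that have *the same mean*. This restriction removes the direction in which the recursion is unstable for large $c$.

**Lemma 3.** *For every admissible $(c,\lambda)$, there are $\kappa<1$ and a continuous, strictly increasing, concave function $h$ on $[0,\lambda]$ with the following properties.*

1. *For all $x,y\in[0,\lambda]$, $\ |\sqrt{1+x}-\sqrt{1+y}|\le(1+y)\,|h(x)-h(y)|$.*
2. *Let $(\mu_1,\mu_2)$ be a random point of $[0,\theta]^2$ with $\mathbb E\mu_1=\mathbb E\mu_2=\rho\ge\zeta/c$. Take a Poisson$(c)$ number of independent copies $(\mu_{1,l},\mu_{2,l})$, and set $X_j=\lambda\prod_l(1-\mu_{j,l})$. Then*
$$\mathbb E\big(h(X_1)-h(X_2)\big)^2\le\kappa\Delta,\qquad\text{where }\Delta=\mathbb E\big(\sqrt{1-\mu_1}-\sqrt{1-\mu_2}\big)^2 .$$

**Proof.** Put $z=c\rho$ and $\omega_j=\sqrt{1-\mu_j}$. For $s>0$, let $a_j=(\mathbb EX_j^{2s})^{1/2}$. The Poisson product formula gives
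$$a_j^2=\lambda^{2s}e^{-c\,\mathbb E(1-\omega_j^{2s})},\qquad\mathbb E[X_1^sX_2^s]=a_1a_2\,e^{-\frac c2\mathbb E(\omega_1^{2s}-\omega_2^{2s})^2}.$$
Therefore
$$\mathbb E(X_1^s-X_2^s)^2\le(a_1-a_2)^2+c\,a_1a_2\,\mathbb E(\omega_1^{2s}-\omega_2^{2s})^2.\tag{6}$$

*Case $\zeta\le3$.* The function
$$\eta(x)=\frac{\sqrt x+\sqrt{1+x}}{2(1+\sqrt{1+x})}=\big(1+\sqrt{1+x}-\sqrt x\big)^{-2}$$
is increasing. Take $h(x)=\eta(\lambda)\sqrt x$. Item 1 follows from
$$\frac{\sqrt x+\sqrt y}{(1+y)(\sqrt{1+x}+\sqrt{1+y})}\le\frac1{1+\sqrt{1+x}}\,\max_{r\ge0}\frac{\sqrt x+r}{1+r^2}=\eta(x).$$
For $s=1/2$ we have $a_1^2=a_2^2=\lambda e^{-z}\le\lambda e^{-\zeta}$. So (6) gives item 2 with $\kappa=\eta(\lambda)^2\zeta(1+b)$. It remains to check that $\kappa<1$.

Suppose first that $\zeta\le1$, and put $r=1-e^{-\zeta}\le1/\lambda$. We have
$$\eta(\lambda)=\frac12+\frac{\sqrt\lambda-1}{2(1+\sqrt{1+\lambda})}\le\frac12+\frac{\lambda-1}{2(\lambda+1)}=\theta .$$
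Hence $\kappa\le\theta^2\zeta(1+\lambda)\le\zeta/(r+r^2)$. The function $r+r^2+\ln(1-r)$ vanishes at 0, increases up to $1/2$, then decreases, and is still positive at $1-1/e$. Thus $\kappa<1$.

For $1\le\zeta\le3$, the expression $\zeta(1+\lambda e^{-\zeta/(1+\lambda)})$ increases with $\lambda$. It also increases with $\zeta$, its derivative being at least $1-\lambda e^{-2}>0$. Evaluating at endpoints gives the following upper bounds.

| Range of $\zeta$ | $\lambda$ | $\eta(\lambda)^2$ | $\zeta(1+b)$ | $\kappa$ |
|---|---|---|---|---|
| $[1,\,1.7]$ | 1.59 | 0.303 | 3.11 | 0.95 |
| $[1.7,\,2.5]$ | 1.23 | 0.273 | 3.51 | 0.96 |
| $[2.5,\,3]$ | 1.09 | 0.260 | 3.78 | 0.99 |

*Case $\zeta>3$.* Now $\lambda\le1.053$, $b\le1/4$ and $\omega_j\ge0.697$. Take $h(x)=\frac49x^{3/4}$.

The function $g(r)=\sqrt{1+r^{4/3}}$ is convex on $[0,1]$, and $0\le g'\le g'(1)=\sqrt2/3$ everywhere. As $\sqrt2/3<\frac49\cdot\frac{17}{16}$, item 1 holds for $y\ge1/16$. For $y<1/16$, continue $g$ beyond 1 by its tangent. The resulting function is convex, and its derivative is at least $g'$. So the slope of $g$ between $y^{3/4}$ and $x^{3/4}$ is at most the slope of this function between $1/8$ and $9/8$, namely
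$$\sqrt2+\frac{\sqrt2}{24}-\frac{\sqrt{17}}4<0.443<\frac49 .$$
This proves item 1.

For item 2, take $s=3/4$. Since
$$1-\omega_j^3=\mu_j\Big(1+\frac{\omega_j^2}{1+\omega_j}\Big)\ge\frac97\mu_j,$$
we have $a_j^2\le\bar a^2:=\lambda^{3/2}e^{-9z/7}$. Given $\omega_1,\omega_2$, let $\omega$ be uniform between them. Because $\mathbb E\omega_1^2=\mathbb E\omega_2^2$,
$$\mathbb E(\omega_1^3-\omega_2^3)=-3\,\mathbb E[(\omega_1-\omega_2)\,\omega(1-\omega)].$$
Use Cauchy–Schwarz, then $\omega^2(1-\omega)\le4/27$, and finally $1-\omega_j\le\frac35\mu_j$. This gives
$$\big(\mathbb E(\omega_1^3-\omega_2^3)\big)^2\le\tfrac43\Delta\,\mathbb E(1-\omega)\le\tfrac45\rho\Delta .$$
As $|a_1-a_2|\le\bar a\,|\ln a_1-\ln a_2|$, it follows that $(a_1-a_2)^2\le\bar a^2cz\Delta/5$. Also $\mathbb E(\omega_1^{3/2}-\omega_2^{3/2})^2\le\frac94\Delta$. So (6) yields
$$\mathbb E\big(h(X_1)-h(X_2)\big)^2\le\frac49\,c\lambda^{3/2}e^{-9z/7}\Big(1+\frac{4z}{45}\Big)\Delta .$$
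The coefficient of $\Delta$ decreases with $z$. At $z=\zeta$ it equals
$$\frac49\sqrt\lambda\,(1+b)\cdot\zeta\Big(1+\frac{4\zeta}{45}\Big)e^{-2\zeta/7}.$$
The function $\zeta(1+4\zeta/45)e^{-2\zeta/7}$ is log-concave, with maximum $6.3\,e^{-9/7}<1.742$ at $\zeta=9/2$. We may thus take $\kappa=\frac49\cdot1.027\cdot1.25\cdot1.742<0.995$. ∎

### 3.3 Lower bounds

Suppose that $f(c,\cdot)$ is differentiable at $\lambda>1$, and set $\rho=\lambda\,\partial_\lambda f(c,\lambda)$. Then, in $\mathcal G(n,p)$ with $np\to c$,
$$\mathbb E\big\langle\,\big||\sigma|/n-\rho\big|\,\big\rangle\to0.\tag{7}$$
Indeed, given the graph $H$, the probability that $|\sigma|\ge(\rho+\varepsilon)n$ is at most $e^{-s(\rho+\varepsilon)n}Z(H,\lambda e^s)/Z(H,\lambda)$. For small fixed $s>0$, this tends to 0 in probability. The other tail is treated in the same way. In particular, $\rho\le\theta$.

The next proof combines Lemma 3 with the cavity method (see [16]) and the pinning argument of [13, 15, 7].

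**Lemma 4.** *Let $(c,\lambda)$ be admissible, with $f(c,\cdot)$ differentiable at $\lambda$. Let $H_n\sim\mathcal G(n,c/n)$, and let $w_1,\dots,w_d$ be independent uniform vertices, with $d$ fixed. Then the expected total variation distance between the law of $(\sigma_{w_1},\dots,\sigma_{w_d})$ under $\langle\cdot\rangle$ and the product of its marginals tends to 0.*

**Proof.** Fix an integer $M$. In this proof, $o(1)$ denotes an error that vanishes when first $n\to\infty$ and then $M\to\infty$.

*Pinning.* Choose $L$ uniformly in $\{0,\dots,M-1\}$, and choose $L$ independent uniform vertices, called pinned. Let $\gamma$ be the restriction of $\sigma$ to them. Write $q_\gamma(w)=\langle\sigma_w\mid\gamma\rangle$, and let $\operatorname{Var}$ denote variance over $\gamma$.

Let $\mathcal H_j\in[0,\ln2]$ be the expected conditional entropy of the state of a uniform vertex, given the states of $j$ further independent uniform vertices. The sequence $(\mathcal H_j)$ is nonincreasing. Consider the conditional law of $(\sigma_{w_1},\dots,\sigma_{w_d})$ given $\gamma$. By the chain rule, its expected relative entropy with respect to the product of its marginals is
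$$\mathbb E\sum_{j=0}^{d-1}(\mathcal H_L-\mathcal H_{L+j})\le d^2/M.\tag{8}$$
By Pinsker's inequality, this conditional law is a product up to an expected error $o(1)$. It therefore suffices to show that $q_\gamma$ hardly depends on $\gamma$, that is,
$$V_n:=\mathbb E\,\frac1n\sum_w\operatorname{Var}\sqrt{1-q_\gamma(w)}=o(1).$$

*Equalizing the means.* By (7) and Jensen's inequality, $n^{-1}\sum_wq_\gamma(w)$ tends to $\rho$ in mean. Replace $q_\gamma$ by 0 on the pinned vertices. Then take a convex combination with the constant 0 or $\theta$, so as to make the average exactly $\rho$. We obtain $\mu_\gamma(w)\in[0,\theta]$ with
$$\frac1n\sum_w\mu_\gamma(w)=\rho,\qquad\mathbb E\Big\langle\frac1n\sum_w|\mu_\gamma(w)-q_\gamma(w)|\Big\rangle=o(1).\tag{9}$$

*Adding a vertex.* Obtain $H^+$ from $H_n$ by joining a new vertex $v$ to independent uniform vertices $w_1,\dots,w_D$, where $D$ is Poisson$(c)$. Both $H^+$ and $H_{n+1}$ have independent edges, with probabilities of order $1/n$ that differ by $O(n^{-2})$. Their relative entropy is thus $O(1/n)$. Moreover, the pinned vertices of $H_{n+1}$ avoid $v$ w.h.p. So we may compute bounded statistics of $H_{n+1}$ in $H^+$.

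Put
$$Y_\gamma=\lambda\Big\langle\prod_{l\le D}(1-\sigma_{w_l})\,\Big|\,\gamma\Big\rangle,\qquad\bar Y=\langle Y_\gamma\rangle,\qquad X_\gamma=\lambda\prod_{l\le D}\big(1-\mu_\gamma(w_l)\big),$$
with averages taken in $H_n$. By (8), (9) and truncation of $D$, we have $\mathbb E\langle|Y_\gamma-X_\gamma|\rangle=o(1)$.

In $H^+$, the vertex $v$ is occupied with probability $\bar Y/(1+\bar Y)$. By symmetry and (7), this has expectation $\rho+o(1)$. Each $X_\gamma$ satisfies (5) with $z=c\rho$, so by Jensen's inequality $\bar Y$ does too, up to $o(1)$. Lemma 2 gives $c\rho\ge\zeta$.

*Contraction.* Passing to $H^+$ multiplies the probability of $\gamma$ by $(1+Y_\gamma)/(1+\bar Y)$. Given $\gamma$, the vertex $v$ is unoccupied with probability $1/(1+Y_\gamma)$. Computing the variance with these weights, and using symmetry between vertices, we get
$$V_{n+1}=\mathbb E\,\frac{\operatorname{Var}\sqrt{1+Y_\gamma}}{(1+\bar Y)^2}+o(1).$$
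Define $y$ by $h(y)=\langle h(Y_\gamma)\rangle$. Concavity gives $y\le\bar Y$, so item 1 of Lemma 3 yields
$$\operatorname{Var}\sqrt{1+Y_\gamma}\le\big\langle(\sqrt{1+Y_\gamma}-\sqrt{1+y})^2\big\rangle\le(1+\bar Y)^2\operatorname{Var}h(Y_\gamma).$$
Hence, with $\gamma,\gamma'$ two independent samples,
$$V_{n+1}\le\tfrac12\,\mathbb E\big\langle(h(X_\gamma)-h(X_{\gamma'}))^2\big\rangle+o(1).$$
The law of $(\gamma,\gamma')$ does not depend on the neighbours of $v$. We may thus average over these neighbours first, applying item 2 of Lemma 3 to $(\mu_\gamma(w),\mu_{\gamma'}(w))$ with $w$ uniform. With (9), this gives $V_{n+1}\le\kappa V_n+o(1)$. Since $0\le V_n\le1$ and $\kappa<1$, we conclude that $V_n=o(1)$. ∎

**Theorem 1.** *If $(c,\lambda)$ is admissible, then*
$$f(c,\lambda)=\min_\pi\big\{A(c\pi,\lambda)+Q(c\pi)/c\big\},\tag{10}$$
*the minimum being over probability measures on $[0,\theta]$. The minimizer $\pi$ is unique and depends continuously on the admissible pair. It is the law of $X/(1+X)$, where $X=\lambda\Pi_{c\pi}$. Its mean $\rho$ satisfies $c\rho\ge\zeta$, and $\lambda\,\partial_\lambda f(c,\lambda)$ exists and equals $\rho$.*

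**Proof.** Denote the expression in braces by $B(\pi)$. By weak compactness, its minimum is attained and is continuous in $(c,\lambda)$. Lemma 1 gives $f\le\min B$.

For the converse we follow the scheme of [1]. Assume first that $f(c,\cdot)$ is differentiable at $\lambda$. Let $H'\sim\mathcal G(n,c/(n+1))$, and let $\pi_n$ be the empirical law of its marginals $\langle\sigma_w\rangle$. The total variation distance between the laws of $H'$ and $H_n$ tends to 0, so Lemma 4 applies to $H'$.

We obtain $H_{n+1}$ from $H'$ by adding a vertex of asymptotically Poisson$(c)$ degree. We obtain $H_n$ from $H'$ by adding an asymptotically Poisson$(c/2)$ number of random edges. Each addition changes $\ln Z$ by at most $\ln(1+\lambda)$, so Lemma 4 gives
$$\mathbb E\ln\frac{Z(H_{n+1},\lambda)}{Z(H',\lambda)}=\mathbb EA(c\pi_n,\lambda)+o(1),\qquad\mathbb E\ln\frac{Z(H_n,\lambda)}{Z(H',\lambda)}=-\frac{\mathbb EQ(c\pi_n)}c+o(1).$$
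Subtracting and summing over $n$ yields $f\ge\min B$. Every admissible pair is a limit of interior admissible pairs, and for each $c$ differentiability fails for at most countably many $\lambda$. So (10) extends to all admissible pairs by continuity.

Let $\pi$ be a minimizer, and $\pi'$ the law of $X/(1+X)$. Adding a Poisson point $x$ changes $\ln(1+X)$ by $\ln(1-xX/(1+X))$. Therefore
$$\frac d{ds}B\big(\pi+s(\pi'-\pi)\big)\Big|_{s=0^+}=-c\sum_{j\ge1}\frac1j\Big(\int x^j\,d(\pi'-\pi)\Big)^2 .$$
Minimality forces all moments to agree, so $\pi'=\pi$.

The convex function $\ell\mapsto f(c,e^\ell)$ lies below the smooth function $A(c\pi,e^\ell)+Q(c\pi)/c$ by Lemma 1, and touches it at $\ell=\ln\lambda$. It is thus differentiable there, with derivative $\mathbb E[X/(1+X)]=\int x\,d\pi$. In particular, all minimizers have the same mean $\rho$, and $c\rho\ge\zeta$ by Lemma 2.

Given two minimizers, choose a coupling $(\mu_1,\mu_2)$ that minimizes the quantity $\Delta$ of Lemma 3. The variables $X_j/(1+X_j)$ form another coupling. Item 1 with $y=\min(X_1,X_2)$, followed by item 2, gives
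$$\Delta\le\mathbb E\,\frac{(\sqrt{1+X_1}-\sqrt{1+X_2})^2}{(1+X_1)(1+X_2)}\le\kappa\Delta .$$
Hence $\Delta=0$, and the minimizer is unique. Its continuity follows from uniqueness and compactness. ∎

**Remark.** Exhaustive search visits between $Z(G,1)$ and $(n+1)Z(G,1)$ nodes, so its typical exponent is $f(k,1)$. The pair $(k,\lambda)$ is admissible for all $\lambda>1$ close enough to 1. By continuity, (10) also gives $f(k,1)$, for every $k>0$.

## 4 Branch-and-bound: pruning by potentials

From now on, $k>0$ is fixed, $p=k/n$ and $G\sim\mathcal G(n,p)$.

Potentials do not increase along a branch. A node of potential greater than $\alpha(G)$ is therefore never pruned, and best-first search selects it before any leaf. Conversely, until best-first search stops, some node on the path to an optimal leaf is open, so no node of potential below $\alpha(G)$ is selected. Thus
$$\begin{aligned}T(G)&\ge N(G,\tau(G)-1)&&\text{for all three rules,}\\T(G)&\le N(G,\tau(G))&&\text{for best-first search.}\end{aligned}\tag{11}$$

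### 4.1 The basic theorem

For an admissible pair, $\pi$ and $\rho$ denote the minimizer and its mean from Theorem 1.

**Lemma 5.** *For every $t>0$, there is an admissible pair $(c,\lambda)$ such that*
$$A(c\pi,\lambda)=\ln\lambda,\qquad c(1-\rho)=t.\tag{12}$$

**Proof.** Use $(\zeta,\lambda)$ as coordinates, with $c$ given by (4), so that $\zeta\le c\le2\zeta e^\zeta$. Consider the region
$$\zeta_0\le\zeta\le\zeta_1,\qquad1+\varepsilon\le\lambda\le1/(1-e^{-\zeta}).$$
Choose $\zeta_0$ small, $\zeta_1$ large, and then $\varepsilon>0$ small. The region is homeomorphic to a square, and on its four sides we have the following.

- If $\zeta=\zeta_0$, then $c(1-\rho)\le2\zeta_0e^{\zeta_0}<t$.
- If $\zeta=\zeta_1$, then $\lambda\le2$ and $c(1-\rho)\ge\zeta_1/3>t$.
- If $\lambda=1+\varepsilon$, then $A(c\pi,\lambda)\ge e^{-c}\ln2>\ln\lambda$.
- If $\lambda=1/(1-e^{-\zeta})$, then Jensen's inequality and $c\rho\ge\zeta$ give $A(c\pi,\lambda)\le\ln(1+\lambda e^{-\zeta})=\ln\lambda$.

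Both $A(c\pi,\lambda)$ and $\rho$ are continuous by Theorem 1. The Poincaré–Miranda theorem provides a solution of (12). ∎

In particular, $\Psi$ is finite. As an infimum of affine functions it is concave, hence continuous on $(0,\infty)$.

**Lemma 6.** *Fix $t,\varepsilon>0$, and let $m\le t/p+o(n)$. Uniformly in $r\le n$, a graph $H\sim\mathcal G(r,p)$ satisfies $p\ln N(H,m)\le\Psi(t)+\varepsilon$ with probability $1-e^{-\Omega(n)}$.*

**Proof.** Choose $(\nu,\lambda)$ in (1) within $\varepsilon/3$ of the infimum. Let $Z_i$ be the partition function of the first $i$ vertices of $H$. By (3) and Lemma 1, with the required probability,
$$\ln Z_i\le i\ln\lambda+(Q(\nu)+\varepsilon/3)/p\qquad\text{for all }i\le r.$$
A node $(i,S)$ of loss at most $m$ satisfies $\lambda^{m-i+|S|}\ge1$. Hence $N(H,m)\le\sum_i\lambda^{m-i}Z_i$, and the bound follows. ∎

**Lemma 7.** *Let the admissible pair $(c,\lambda)$ solve (12), and let $i=\lfloor c/p\rfloor$. Then $\Psi(t)=Q(c\pi)+t\ln\lambda$. W.h.p., a graph from $\mathcal G(i,p)$ has at least $e^{\Psi(t)/p-o(n)}$ independent sets $S$ with $i-|S|=t/p+o(n)$. Moreover, if $t\le t_k$, then $c<k$.*

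**Proof.** By Theorem 1 and (7), w.h.p. at least half of the partition function comes from sets of size $\rho i+o(n)$. Their loss is $t/p+o(n)$. By (10) and (12), the logarithm of their number is
$$i\big(f(c,\lambda)-\rho\ln\lambda\big)+o(n)=\big(Q(c\pi)+t\ln\lambda\big)/p+o(n).$$
Lemma 6, applied in $\mathcal G(n,c/n)$, now shows that $Q(c\pi)+t\ln\lambda\le\Psi(t)$. The reverse inequality holds because $(c\pi,\lambda)$ is allowed in (1).

Adding all unoccupied isolated vertices to $\sigma$ preserves independence. Taking expectations gives $\alpha_c\ge\rho+e^{-c}/(1+\lambda)$, so $t_c<t$. If $t\le t_k$, monotonicity gives $c<k$. ∎

**Theorem 2.** *Let $k>0$ and $0<t\le t_k$ be fixed, and let $m=tn/k+o(n)$. Then, in probability,*
$$\frac1n\ln N(G,m)\longrightarrow\frac{\Psi(t)}k .$$
*Moreover, best-first search, with any way of breaking ties, satisfies $n^{-1}\ln T(G)\to\beta(k)$ in probability.*

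**Proof.** The upper bound is Lemma 6. For the lower bound, apply Lemma 7 with $t'<t$. Since $c<k$, we may take the graph there to be $G_i$, and the sets obtained are nodes of loss at most $m$. Now let $t'\uparrow t$. The last assertion follows from (11), the monotonicity of $N$ in $m$, and the fact that $\tau(G)=t_kn/k+o(n)$ w.h.p. ∎

For an integer $m<\tau(G)$, the number $N(G,m)$ is exactly the number of steps that best-first search takes to bring the largest open potential below $n-m$. So the single function $\Psi$ describes the progress of the whole computation, for all $k$.

### 4.2 Typical complexity of depth-first search

Depth-first search may work for a long time with a poor current solution. The next lemma is what prevents this from increasing the exponent.

**Lemma 8.** *For $0<c\le k$, we have $\displaystyle c-\frac{1+c}{1+k}\,c\,\alpha_c\le t_k$.*

**Proof.** Let $J(c)=(1+c)c\,\alpha_c$. The claim is that $J(k)-J(c)\le(1+k)(k-c)$. Since $J$ is locally Lipschitz, it suffices to prove $J'(c)\le1+c$ almost everywhere.

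For $c<e$, use (2) with $W=W(c)$:
$$J'(c)=2W+W^2/2+e^{-W}\le1+W+W^2\le1+We^W=1+c.$$

For $c>e$, monotonicity of $\alpha_c$ gives $J'(c)\le(1+2c)\alpha_c$. So we need $\alpha_c\le s:=(1+c)/(1+2c)$. If $c\le4$, then $\alpha_c\le\alpha_e=3/(2e)<5/9\le s$.

If $c\ge4$, condition on the number of edges, which is $(c/2+o(1))n$ w.h.p. The expected number of independent sets of size $\lceil sn\rceil$ is then at most $2^n(1-s^2)^{cn/2}e^{o(n)}$. Since $s\ge1/2$ and $cs^2$ increases for $c\ge4$,
$$-\frac c2\ln(1-s^2)\ge\frac9{16}cs^2\ge\frac{25}{36}>\ln2 .$$
The expectation tends to 0, so $\alpha_c\le s$. ∎

**Theorem 3.** *For every fixed $k>0$, both versions of depth-first search satisfy $n^{-1}\ln T(G)\to\beta(k)$ in probability.*

**Proof.** The lower bound follows from (11) and Theorem 2. For the upper bound, it is enough to count expanded nodes.

Let $(j,S_j)$, $0\le j\le n$, be the first branch followed. Let $F_j$ be the subgraph induced by the vertices after $v_j$ that have no neighbour in $S_j$, and let $n_j$ be its order. Since $S_j$ depends only on $G_j$, the graph $F_j$ has law $\mathcal G(n_j,p)$ given its vertex set.

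Every visited node off the first branch lies in the subtree of the second child of some $(j,S_j)$. This subtree is entered after that of the first child has been solved. The best leaf below $(j,S_j)$ has value $|S_j|+\alpha(F_j)$. Forcing the decision on $v_{j+1}$ lowers this value by at most $1+\deg v_{j+1}$, which w.h.p. is $o(n)$ for all $j$.

Consider an expanded node of the second subtree, at level $i$. Suppose that it has decided $r$ vertices of $F_j$ and taken $s$ of them. Since it is not pruned,
$$s+n-i\ge\alpha(F_j)-o(n).\tag{13}$$
We claim that, w.h.p., all such nodes satisfy
$$r-s\le t_k/p+o(n).\tag{14}$$

If discarding is tried first, then $S_j=\emptyset$ and $n-i=n_j-r$. So (13) gives $r-s\le\tau(F_j)+o(n)\le\tau(G)+o(n)$, as claimed.

If taking is tried first, then $v_{j+1}$ joins $S_j$ with conditional probability $(1-p)^{|S_j|}$. Hence $(1-p)^{-|S_j|}-jp/(1-p)$ is a martingale with increments $O(1/n)$. With $x=jp$, it follows that w.h.p. $(1-p)^{|S_j|}=1/(1+x)+o(1)$, uniformly in $j$.

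Given $G_j$, the later vertices belong to $F_j$ independently, with probability $(1-p)^{|S_j|}$. Put $c=(k-x)/(1+x)$. By Chernoff's bound and (3), w.h.p. and uniformly in $j\le i$,
$$n-i=(1+x)(n_j-r)+o(n),\qquad pn_j=c+o(1),\qquad p\,\alpha(F_j)=c\alpha_c+o(1).$$
Substitute the first relation in (13), and use $s\le(1+x)s$. We get
$$r-s\le n_j-\frac{\alpha(F_j)}{1+x}+o(n).$$
Since $1/(1+x)=(1+c)/(1+k)$, Lemma 8 gives (14).

A node of the second subtree is determined by its level and by the node that it induces in the search tree of $F_j$. By (14), the number of expanded nodes is therefore at most
$$(n+1)\Big(1+\sum_{j<n}N\big(F_j,\,t_k/p+o(n)\big)\Big).$$
Lemma 6 and a union bound over $j$ complete the proof. ∎

### 4.3 Typical complexity versus average complexity

**Theorem 4.** *For every fixed $k>0$, we have $\beta(k)<f(k,1)$. Moreover, for best-first search and both versions of depth-first search,*
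$$\liminf_{n\to\infty}\frac1n\ln\mathbb E\,T(G)>\beta(k).$$

**Proof.** Apply Lemma 7 with $t=t_k$, and put $\xi=(1-c/k)/2>0$. W.h.p., $G_i$ has a family $\mathcal S$ of at least $e^{\beta(k)n-o(n)}$ independent sets of loss $\tau(G)+o(n)$. There are $(2\xi+o(1))n$ vertices after $v_i$.

In any fixed block of linearly many vertices, w.h.p. a fraction $e^{-k}+o(1)$ is isolated in $G$. Every member of $\mathcal S$ can be extended by any set of isolated vertices after $v_i$. Hence $f(k,1)\ge\beta(k)+2\xi e^{-k}\ln2$.

For the second assertion, fix $0<\varepsilon\le1/10$ and put $\delta=\varepsilon\xi^2e^{-2k}/5<\xi$. Obtain $G'$ from $G$ by joining each pair among the last $\lfloor\xi n\rfloor$ vertices independently with probability $\varepsilon/n$. About $\xi e^{-k}n$ of these vertices are isolated in $G$. W.h.p., the new graph induced on them has
$$\Big(\tfrac12\varepsilon\xi^2e^{-2k}\exp(-2\varepsilon\xi e^{-k})+o(1)\Big)n\ge2\delta n$$
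isolated edges. These edges meet no edge of $G$, so $\tau(G')\ge\tau(G)+2\delta n$.

Extend each member of $\mathcal S$ to level $i+\lfloor\delta n\rfloor$, by taking an arbitrary subset of the isolated vertices encountered. We obtain nodes of the search tree of $G'$, with loss at most $\tau(G)+\delta n+o(n)<\tau(G')$. By (11), w.h.p.,
$$\ln T(G')\ge\big(\beta(k)+\delta e^{-k}/2\big)n.\tag{15}$$

Let $P$ and $P'$ be the laws of $G$ and $G'$, and let $\mathcal E$ be the set of graphs satisfying (15). Both laws have independent edges, so for large $n$ their relative entropy satisfies
$$D(P'\|P)\le\binom n2\frac{(\varepsilon/n)^2}{p(1-p)}\le\frac{\varepsilon^2n}k .$$
The data-processing inequality gives $P'(\mathcal E)\ln(1/P(\mathcal E))\le D(P'\|P)+\ln2$. Since $P'(\mathcal E)\to1$, we obtain
$$\liminf_{n\to\infty}\frac1n\ln\mathbb E\,T(G)\ge\beta(k)+\frac{\varepsilon\xi^2e^{-3k}}{10}-\frac{\varepsilon^2}k .$$
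The right-hand side exceeds $\beta(k)$ for small $\varepsilon$. ∎
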